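\documentclass[journal, 10pt, onecolumn, letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[noadjust]{cite}
\usepackage{amsmath, amssymb, mathtools, amsthm}
\usepackage[only, varoast, boxast]{stmaryrd}
\usepackage{booktabs}
\usepackage[linesnumbered, algoruled, vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bvec}[1]{\boldsymbol{#1}}
\newcommand{\eps}{\bvec{\varepsilon}}
\newcommand{\lcm}{\operatorname{lcm}}
\newcommand{\Zq}{\mathbb{Z}/q\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Multilevel Polarization of Modular Arithmetic Erasure Channels: A Short Proof and a Closed Form}
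\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sakai, Iwata, and Fujisaki showed that modular arithmetic erasure channels (MAECs) are closed, up to equivalence, under the Ar{\i}kan-like polar transform over $\Zq$.
They also gave an algorithm for the limiting proportions of the partially noiseless channels generated from a stationary MAEC.
This study gives a short, self-contained proof of these results for every $q \ge 2$ and every MAEC.
For each prime power dividing $q$, the probability that the receiver learns the input modulo that prime power evolves like the capacity of a binary erasure channel.
These probabilities tend to zero or one and keep their initial order, and these two facts determine the limit.
We obtain a closed form for the limiting proportions: they are the gaps between the sorted initial probabilities.
The known algorithm turns out to perform this sorting.
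\end{abstract}

\section{Introduction}

Polar codes, introduced by Ar{\i}kan \cite{arikan}, are built on a transform that turns two copies of a channel into a worse channel and a better one.
When the transform is iterated on a binary-input discrete memoryless channel (DMC), almost all synthetic channels become nearly noiseless or nearly useless.
The same holds for input alphabets of prime size \cite{sta}.
Since the transform conserves the average symmetric capacity, the proportions of these two kinds of channels can be read off from the initial channel.

Over a group of composite order, the synthetic channels may also become \emph{partially noiseless}, revealing only a coset that contains the input \cite{park_barg, sahebi_pradhan, nasser_telatar}.
This is called multilevel channel polarization.
Conservation of capacity then no longer determines the limiting proportions, which are called the \emph{asymptotic distribution}.
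Nasser \cite[Section~9.2.1]{nasser_phd} posed the problem of calculating them.

Sakai, Iwata, and Fujisaki \cite{sif} solved this problem for \emph{modular arithmetic erasure channels} (MAECs), which reveal an input in $\Zq$ modulo a random divisor of $q$; earlier versions are \cite{si2016, sif2018}.
They first reduce the polar transform to a recursion on the law of the divisor.
They then attach four partial sums to each pair of powers of distinct primes, and find the limiting averages of these sums in six lemmas \cite[Lemmas~5--10]{sif}.
Nested inductions along an algorithm assemble the pairwise limits into the asymptotic distribution \cite[Theorem~3]{sif}.
A further induction, or alternatively the general polarization theorem of \cite{nasser_telatar}, shows that the limiting averages are proportions of polarized channels \cite[Theorem~4]{sif}.
Their later study of sources over locally cyclic groups \cite{sif2019} uses the language of lattices, and again proceeds through coupled partial sums and an algorithm.

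\subsection{Main Contributions}

We reprove the main results of \cite{sif}, namely its Theorems~1--4 and Corollaries~1 and~3, under the same hypotheses.
The simplification is that no joint information about two primes has to be followed.
For each prime power $k$ dividing $q$, we keep only the probability $T_{k}$ that $k$ divides the random divisor.
This number obeys the recursion of a binary erasure channel (BEC), so it tends to zero or one.
Once all these numbers are close to zero or one, the divisor itself is nearly deterministic.
Since the BEC recursion is increasing, the limiting proportion of the divisor $d$ is
\begin{align}
\mu_{d}^{(\infty)} = \Big| \min_{k \mid d} T_{k} - \max_{k \nmid d} T_{k} \Big|^{+} ,
\label{eq:intro}
\end{align}
where $k > 1$ runs over the prime powers dividing $q$, $|c|^{+} \coloneqq \max\{ c, 0 \}$, $\min \varnothing \coloneqq 1$, and $\max \varnothing \coloneqq 0$.
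A single argument (Theorem~\ref{th:polarization}) thus gives polarization, the existence of the limiting proportions, and their values.
The algorithm of \cite{sif} plays no part in this argument, and its correctness follows from \eqref{eq:intro}.

Several ingredients have appeared before.
The BEC recursion and its polarization are due to Ar{\i}kan \cite{arikan}, and our proof of the latter uses second moments in the manner of Alsan and Telatar \cite{alsan_telatar}.
Hassani, Alishahi, and Urbanke \cite[Lemma~4]{hau} ran all BECs along one sequence of transforms and used monotonicity to describe their limits simultaneously.
When $q$ is a prime power, the recursion for $T_{k}$ is \cite[Lemma~3]{sif}.
For general $q$, the preservation of the order and of the means of the $T_{k}$ is implicit in \cite[Lemmas~7 and~8]{sif}.
Finally, our proof of the recursive formulas is a condensed channel version of the coset argument in \cite[Theorem~1]{sif2019}; see also \cite[Section~VIII]{nasser_telatar} for subspaces.
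What we add is the observation that the numbers $T_{k}$ alone settle the problem for every $q$, together with the formula \eqref{eq:intro}.
All the ingredients that we use are proved below.

\subsection{Paper Organization}

Section~\ref{sect:prelim} fixes the notation.
Section~\ref{sect:maec} defines MAECs and states their recursive formulas.
Section~\ref{sect:bec} recalls two-level polarization for BECs.
Section~\ref{sect:asymptotic} determines the asymptotic distribution; the main statement is Corollary~\ref{cor:multilevel}, and the central proof is in Section~\ref{sect:limit}.
Section~\ref{sect:conclusion} concludes, and the appendices contain the remaining proofs.

\section{Preliminaries}
\label{sect:prelim}

\subsection{Notation in Modular Arithmetic}

Throughout, fix an integer $q \ge 2$ and a unit $\gamma$ of the ring $\Zq$.
For a positive divisor $d$ of $q$, let $H_{d} \coloneqq d\mathbb{Z}/q\mathbb{Z}$ be the kernel of the reduction map $\varphi_{d} : \Zq \to \mathbb{Z}/d\mathbb{Z}$.
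Its cosets are the residue classes modulo $d$.
For divisors $d$ and $e$ of $q$, we have
\begin{align}
H_{d} + H_{e} = H_{\gcd(d, e)} , \qquad
H_{d} \cap H_{e} = H_{\lcm(d, e)} , \qquad
\gamma H_{d} = H_{d} .
\label{eq:subgroups}
\end{align}
We also use the fact that a homomorphism of finite groups maps the uniform distribution on a coset to the uniform distribution on its image, because all nonempty fibers have the same size.

\subsection{DMCs, Channel Parameters, and Equivalence}

Let $W : \Zq \to \mathcal{Y}$ be a DMC with uniform input $X$ and output $Y$.
Its \emph{symmetric capacity} is $I(W) \coloneqq I(X; Y)$, with logarithms to the base $q$.
For $d \mid q$, the \emph{homomorphism channel} $W[H_{d}]$ is the channel from $\varphi_{d}(X)$ to $Y$.
Thus $I(W[H_{d}]) = I(\varphi_{d}(X); Y)$, and $I(W[H_{q}]) = I(W)$.

We write $W \preceq \tilde{W}$ if $W$ is obtained by passing the output of $\tilde{W}$ through another channel.
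If $W \preceq \tilde{W}$ and $\tilde{W} \preceq W$, then the two channels are \emph{equivalent}, written $W \equiv \tilde{W}$.

\subsection{Ar{\i}kan-like Polar Transform}
\label{sect:transform}

Let $U_{1}$ and $U_{2}$ be independent and uniform on $\Zq$.
Send
\begin{align}
X_{1} = U_{1} + \gamma U_{2} \quad \text{and} \quad X_{2} = U_{2}
\label{eq:kernel}
\end{align}
through independent DMCs $W_{1}$ and $W_{2}$, and call the outputs $Y_{1}$ and $Y_{2}$.
The worse channel $W_{1} \boxast W_{2}$ is the channel from $U_{1}$ to $(Y_{1}, Y_{2})$.
The better channel $W_{1} \varoast W_{2}$ is the channel from $U_{2}$ to $(Y_{1}, Y_{2}, U_{1})$.
Put $W^{-} \coloneqq W \boxast W$ and $W^{+} \coloneqq W \varoast W$, and let $W^{\bvec{s}} \coloneqq ( \cdots (W^{s_{1}})^{s_{2}} \cdots )^{s_{n}}$ for $\bvec{s} = s_{1} \cdots s_{n} \in \{ -, + \}^{n}$.

Let $S_{1}, S_{2}, \ldots$ be independent uniform signs, and write $\bvec{S}_{n} \coloneqq S_{1} \cdots S_{n}$.
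The proportion of sequences in $\{ -, + \}^{n}$ with a given property is the probability that $\bvec{S}_{n}$ has that property.

\section{Modular Arithmetic Erasure Channels and Their Recursive Formulas}
\label{sect:maec}

\begin{definition}[MAECs \cite{si2016, sif}]
Let $\eps = (\varepsilon_{d})_{d \mid q}$ be a probability vector.
On input $x \in \Zq$, the MAEC $V_{\eps}$ draws a divisor $D$ with law $\eps$, independently of the input, and outputs the coset $x + H_{D}$.
\end{definition}

To avoid computing transition probabilities, we single out a property of $V_{\eps}$ that passes directly to the synthetic channels.

\begin{definition}
\label{def:type}
A DMC with uniform input $X \in \Zq$ and output $Y$ has \emph{erasure law} $\eps$ if there is a divisor $D = D(Y)$ of $q$ such that
\begin{itemize}
\item[(i)] given $Y$, the input $X$ is uniform on a coset of $H_{D}$, and
\item[(ii)] $D$ has law $\eps$ and is independent of $X$.
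\end{itemize}
\end{definition}

The channel $V_{\eps}$ has erasure law $\eps$, since the likelihood of an output coset is constant on that coset and zero elsewhere.
The next lemma gives a converse.

\begin{lemma}
\label{lem:type}
If $W$ has erasure law $\eps$, then $W \equiv V_{\eps}$, and for every $d \mid q$,
\begin{align}
I(W[H_{d}]) = \sum_{e \mid q} \varepsilon_{e} \log \gcd(d, e) .
\label{eq:capacity}
\end{align}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:type}]
See Appendix~\ref{app:type}.
\end{IEEEproof}

For independent divisors $D_{1}$ and $D_{2}$ with laws $\eps$ and $\eps^{\prime}$, denote the law of $\gcd(D_{1}, D_{2})$ by $\eps \boxast \eps^{\prime}$ and that of $\lcm(D_{1}, D_{2})$ by $\eps \varoast \eps^{\prime}$.
Starting from $\eps$ at the empty sequence, define $\eps^{\bvec{s}} = (\varepsilon_{d}^{\bvec{s}})_{d \mid q}$ by
\begin{align}
\eps^{\bvec{s}-} \coloneqq \eps^{\bvec{s}} \boxast \eps^{\bvec{s}} , \qquad
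\eps^{\bvec{s}+} \coloneqq \eps^{\bvec{s}} \varoast \eps^{\bvec{s}} .
\label{eq:recursion}
\end{align}

\begin{theorem}[{cf.\ \cite[Theorem~1 and Corollary~1]{sif}}]
\label{th:recursive}
If $W_{1}$ and $W_{2}$ have erasure laws $\eps$ and $\eps^{\prime}$, then $W_{1} \boxast W_{2}$ and $W_{1} \varoast W_{2}$ have erasure laws $\eps \boxast \eps^{\prime}$ and $\eps \varoast \eps^{\prime}$, respectively.
Consequently, $V_{\eps}^{\bvec{s}}$ has erasure law $\eps^{\bvec{s}}$ for every finite sequence $\bvec{s}$, and
\begin{align}
V_{\eps} \boxast V_{\eps^{\prime}} \equiv V_{\eps \boxast \eps^{\prime}} , \qquad
V_{\eps} \varoast V_{\eps^{\prime}} \equiv V_{\eps \varoast \eps^{\prime}} , \qquad
V_{\eps}^{\bvec{s}} \equiv V_{\eps^{\bvec{s}}} .
\end{align}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:recursive}]
See Appendix~\ref{app:recursive}.
\end{IEEEproof}

\section{Two-Level Polarization of Binary Erasure Channels}
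\label{sect:bec}

For $q = 2$, an MAEC is a BEC of capacity $z = \varepsilon_{2}$, and \eqref{eq:recursion} maps $z$ to
\begin{align}
f_{-}(z) \coloneqq z^{2} \quad \text{or} \quad f_{+}(z) \coloneqq 1 - (1 - z)^{2} .
\end{align}
Write $f_{\bvec{s}} \coloneqq f_{s_{n}} \circ \cdots \circ f_{s_{1}}$.
Each $f_{\bvec{s}}$ is an increasing map of $[0, 1]$ to itself that fixes $0$ and $1$.
The following is the only fact about polarization that we need.

\begin{lemma}[Ar{\i}kan \cite{arikan}]
\label{lem:bec}
For each $z \in [0, 1]$, the sequence $f_{\bvec{S}_{n}}(z)$ converges almost surely to a random variable $L(z) \in \{ 0, 1 \}$ with $\EE[L(z)] = z$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:bec}]
See Appendix~\ref{app:bec}.
\end{IEEEproof}

\section{Asymptotic Distribution of Multilevel Channel Polarization}
\label{sect:asymptotic}

Fix a probability vector $\eps = (\varepsilon_{d})_{d \mid q}$, and let $\cK$ be the set of prime powers $k > 1$ dividing $q$.
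For $k \in \cK$, define
\begin{align}
T_{k}^{\bvec{s}} \coloneqq \sum_{e \mid q \, : \, k \mid e} \varepsilon_{e}^{\bvec{s}} ,
\end{align}
and write $T_{k}$ when $\bvec{s}$ is empty.
For $d \mid q$, put
\begin{align}
a_{d} \coloneqq \max_{k \in \cK \, : \, k \nmid d} T_{k} , \qquad
b_{d} \coloneqq \min_{k \in \cK \, : \, k \mid d} T_{k} ,
\end{align}
with $a_{q} \coloneqq 0$ and $b_{1} \coloneqq 1$.
The main statement below contains \cite[Theorem~4 and Corollary~3]{sif}, with the limit now explicit.

\begin{corollary}
\label{cor:multilevel}
Let $q \ge 2$, let $\gamma \in \Zq$ be a unit, and let $\eps$ be a probability vector on the divisors of $q$.
For every $d \mid q$,
\begin{align}
\mu_{d}^{(\infty)} \coloneqq \lim_{n \to \infty} \frac{1}{2^{n}} \sum_{\bvec{s} \in \{ -, + \}^{n}} \varepsilon_{d}^{\bvec{s}} = | b_{d} - a_{d} |^{+} .
\label{eq:mu}
\end{align}
For every $0 < \delta < 1$,
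\begin{align}
\lim_{n \to \infty} \frac{1}{2^{n}} \Big| \Big\{ \bvec{s} \in \{ -, + \}^{n} \ \Big| \ \delta \le \varepsilon_{d}^{\bvec{s}} \le 1 - \delta \Big\} \Big| & = 0 ,
\label{eq:mediocre} \\
\lim_{n \to \infty} \frac{1}{2^{n}} \Big| \Big\{ \bvec{s} \in \{ -, + \}^{n} \ \Big| \ \varepsilon_{d}^{\bvec{s}} > 1 - \delta \Big\} \Big| & = \mu_{d}^{(\infty)} .
\label{eq:polarized}
\end{align}
For every $0 < \delta < \log(q/(q-1))$,
\begin{align}
\lim_{n \to \infty} \frac{1}{2^{n}} \left| \left\{ \bvec{s} \in \{ -, + \}^{n} \ \middle|
\begin{array}{l}
| I(V_{\eps}^{\bvec{s}}) - \log d | < \delta , \\[3pt]
| I(V_{\eps}^{\bvec{s}}[H_{d}]) - \log d | < \delta
\end{array}
\right\} \right| = \mu_{d}^{(\infty)} .
\label{eq:channels}
\end{align}
\end{corollary}

Corollary~\ref{cor:multilevel} follows from Theorem~\ref{th:polarization} below by taking expectations; see Appendix~\ref{app:multilevel}.

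\subsection{One Binary Erasure Channel for Each Prime Power}

\begin{lemma}
\label{lem:marginal}
For every $k \in \cK$ and every finite sequence $\bvec{s}$, it holds that $T_{k}^{\bvec{s}} = f_{\bvec{s}}(T_{k})$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:marginal}]
Let $D_{1}$ and $D_{2}$ be independent with law $\eps^{\bvec{s}}$.
The number $k$ divides their gcd if and only if it divides both.
Being a prime power, it divides their lcm if and only if it divides at least one.
Hence $T_{k}^{\bvec{s}-} = (T_{k}^{\bvec{s}})^{2}$ and $T_{k}^{\bvec{s}+} = 1 - (1 - T_{k}^{\bvec{s}})^{2}$, and the claim follows by induction.
\end{IEEEproof}

\subsection{The Limit of the Polarization Process}
\label{sect:limit}

\begin{theorem}
\label{th:polarization}
Almost surely, $\eps^{\bvec{S}_{n}}$ converges to the unit mass at a random divisor $D_{\infty}$ of $q$.
For every $d \mid q$,
\begin{align}
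\PP\{ D_{\infty} = d \} = | b_{d} - a_{d} |^{+} .
\end{align}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:polarization}]
By Lemma~\ref{lem:bec}, almost surely the limit $L(z) \in \{ 0, 1 \}$ exists for every $z$ in the finite set $\{ 0, 1 \} \cup \{ T_{k} : k \in \cK \}$.
Fix such a sequence of signs.
On this set, $L$ is nondecreasing with $L(0) = 0$ and $L(1) = 1$, because every $f_{\bvec{s}}$ has these properties.

A divisor $e$ of $q$ equals $d$ if and only if the two are divisible by the same members of $\cK$.
That is, $\{ d \} = \bigcap_{k \in \cK} E_{k}$, where
\begin{align}
E_{k} \coloneqq
\begin{cases}
\{ e : k \mid e \} & \text{if } k \mid d , \\
\{ e : k \nmid e \} & \text{if } k \nmid d .
\end{cases}
\end{align}
By Lemma~\ref{lem:marginal}, the probability of $E_{k}$ under $\eps^{\bvec{S}_{n}}$ tends to $L(T_{k})$ in the first case and to $1 - L(T_{k})$ in the second.
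If one of these limits is $0$, then $\varepsilon_{d}^{\bvec{S}_{n}} \to 0$.
Otherwise they are all $1$, and $\varepsilon_{d}^{\bvec{S}_{n}} \to 1$ by the union bound.
Therefore
\begin{align}
\lim_{n \to \infty} \varepsilon_{d}^{\bvec{S}_{n}}
= \prod_{k \in \cK \, : \, k \mid d} L(T_{k}) \prod_{k \in \cK \, : \, k \nmid d} \big( 1 - L(T_{k}) \big)
= L(b_{d}) \, \big( 1 - L(a_{d}) \big) ,
\label{eq:limit}
\end{align}
where the second equality holds because $L$ is nondecreasing.

The limits \eqref{eq:limit} lie in $\{ 0, 1 \}$ and sum to $1$ over $d \mid q$.
Hence exactly one of them is $1$, and we call its index $D_{\infty}$.
By monotonicity again, the right-hand side of \eqref{eq:limit} is $0$ if $b_{d} \le a_{d}$, and is $L(b_{d}) - L(a_{d})$ if $b_{d} > a_{d}$.
Its expectation is thus $| b_{d} - a_{d} |^{+}$.
\end{IEEEproof}

\begin{remark}
By \cite[Lemma~4]{hau}, almost every sequence of signs has a threshold $\Theta$ such that $L(z) = 0$ for $z < \Theta$ and $L(z) = 1$ for $z > \Theta$, and $\Theta$ is uniform on $[0, 1]$.
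In these terms, \eqref{eq:limit} says that $D_{\infty} = \lcm\{ k \in \cK : T_{k} > \Theta \}$ almost surely, where $\lcm \varnothing = 1$.
\end{remark}

\subsection{Calculating the Asymptotic Distribution}

Write $q = p_{1}^{r_{1}} \cdots p_{m}^{r_{m}}$ with distinct primes $p_{i}$.
Let $\Omega \coloneqq \sum_{i} r_{i} = |\cK|$, and let $\tau \coloneqq \prod_{i} (r_{i} + 1)$ be the number of divisors of $q$.
As in \cite{sif}, we take this factorization as given, index the divisors $\langle \bvec{t} \rangle \coloneqq p_{1}^{t_{1}} \cdots p_{m}^{t_{m}}$ by their exponents, and count each addition, subtraction, or comparison as one step.

For each $i$, the numbers $T_{k}$ are nonincreasing along the list $k = p_{i}, p_{i}^{2}, \dots, p_{i}^{r_{i}}$.
Merge these $m$ lists, keeping the order within each, into a list $k_{1}, \dots, k_{\Omega}$ with $T_{k_{1}} \ge \cdots \ge T_{k_{\Omega}}$.
Ties between different lists may be broken arbitrarily.
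Put
\begin{align}
z_{h} \coloneqq T_{k_{h}} , \qquad d_{h} \coloneqq \lcm(k_{1}, \dots, k_{h}) \qquad (1 \le h \le \Omega) ,
\end{align}
together with $z_{0} \coloneqq 1$, $z_{\Omega + 1} \coloneqq 0$, and $d_{0} \coloneqq 1$.

\begin{theorem}
\label{th:sorting}
The asymptotic distribution is supported on the chain $1 = d_{0} \mid d_{1} \mid \cdots \mid d_{\Omega} = q$, and
\begin{align}
\mu_{d_{h}}^{(\infty)} = z_{h} - z_{h+1} \qquad (0 \le h \le \Omega) .
\label{eq:gaps}
\end{align}
Given the factorization of $q$, it can be calculated in $\mathrm{O}(m \tau)$ steps.
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:sorting}]
See Appendix~\ref{app:sorting}.
\end{IEEEproof}

The bound in \cite[Theorem~3]{sif} is $\mathrm{O}(m \Omega \tau)$.
Since that theorem concerns a particular procedure, we also verify the procedure itself.
Let $D$ have law $\eps$.
For the current vector $\bvec{t}$, let $A_{i}$ be the event that $p_{i}^{t_{i}+1}$ divides $D$, and put
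\begin{align}
\lambda_{i, j} \coloneqq \PP(A_{i} \setminus A_{j}) , \qquad
\rho_{i, j} \coloneqq \PP(A_{j} \setminus A_{i}) , \qquad
\beta_{i, j} \coloneqq 1 - \PP(A_{i} \cup A_{j}) .
\label{eq:pairs}
\end{align}
These are the partial sums of \cite{sif} at the argument $(t_{i} + 1, t_{j} + 1)$.
Algorithm~\ref{alg:sif} restates \cite[Algorithm~1]{sif} in this notation.%
\footnote{Line~13 of \cite[Algorithm~1]{sif} prints $\lambda$ in both arguments of the minimum. The second should be $\rho$, as it is in the proof given there.}
Following \cite{sif}, we run it with $m = 2$ and $r_{2} = 0$ when $q$ is a prime power.

\begin{algorithm}[t]
\DontPrintSemicolon
$(\mu_{d})_{d \mid q} \leftarrow \bvec{0}$; \ $\bvec{t} \leftarrow \bvec{0}$; \ $\xi \leftarrow 0$\;
\While{$0 \le \xi < 1$}{
  $i \leftarrow 1$\;
  \For{$j = 2, \dots, m$}{
    $l \leftarrow i$\;
    \lIf{$\lambda_{l, j} \le \rho_{l, j}$}{$i \leftarrow j$}
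  }
  $\mu_{\langle \bvec{t} \rangle} \leftarrow \beta_{l, m} + \min\{ \lambda_{l, m}, \rho_{l, m} \} - \xi$\;
  $\xi \leftarrow \xi + \mu_{\langle \bvec{t} \rangle}$; \ $t_{i} \leftarrow t_{i} + 1$\;
}
\caption{The procedure of Sakai, Iwata, and Fujisaki \cite{sif}}
\label{alg:sif}
\end{algorithm}

\begin{proposition}[{\cite[Theorem~3]{sif}}]
\label{prop:algorithm}
Algorithm~\ref{alg:sif} stops after $\mathrm{O}(m \Omega \tau)$ steps with $\mu_{d} = \mu_{d}^{(\infty)}$ for every $d \mid q$.
\end{proposition}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:algorithm}]
See Appendix~\ref{app:algorithm}.
\end{IEEEproof}

\begin{example}
If $q = p^{r}$, then there is only one list.
Hence $d_{h} = p^{h}$ and $z_{h} = \sum_{j = h}^{r} \varepsilon_{p^{j}}$, so \eqref{eq:gaps} gives $\mu_{d}^{(\infty)} = \varepsilon_{d}$ for every $d \mid q$.
This is \cite[Theorem~2]{sif}.
\end{example}

\begin{example}
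Let $q = 45$, $\varepsilon_{9} = 1/3$, and $\varepsilon_{15} = 2/3$, as in \cite[Fig.~3(c)]{sif}.
Then $(T_{3}, T_{5}, T_{9}) = (1, 2/3, 1/3)$, so each of the divisors $3$, $15$, and $45$ has limiting proportion $1/3$.%
\footnote{The vector displayed for this channel in \cite[Section~V-B]{sif} has the entries for $3$ and $5$ interchanged.}
\end{example}

\begin{example}
\label{ex:4500}
Let $q = 4500$, and let $150 \, \varepsilon_{d}$ run cyclically through $0, 1, \dots, 9$ as $d$ runs through the $36$ divisors in increasing order.
Table~\ref{table:4500} lists the seven numbers $T_{k}$ and their gaps.
The result agrees with \cite[Example~8]{sif}.
\end{example}

\begin{table}[!t]
\caption{The asymptotic distribution for Example~\ref{ex:4500}}
\label{table:4500}
\centering
\begin{tabular}{lrrrrrrrr}
\toprule
$h$ & 0 & 1 & 2 & 3 & 4 & 5 & 6 & 7 \\
\midrule
prime power $k_{h}$ & -- & 5 & 3 & 2 & 25 & 9 & 4 & 125 \\
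$150 \, z_{h}$ & 150 & 121 & 111 & 100 & 73 & 51 & 50 & 36 \\
divisor $d_{h}$ & 1 & 5 & 15 & 30 & 150 & 450 & 900 & 4500 \\
$150 \, \mu_{d_{h}}^{(\infty)}$ & 29 & 10 & 11 & 27 & 22 & 1 & 14 & 36 \\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}
\label{sect:conclusion}

We have derived the multilevel polarization of a stationary MAEC from the two-level polarization of finitely many BECs driven by the same signs.
The reduction uses two facts of arithmetic: a divisor is determined by the prime powers dividing it, and a prime power divides an lcm only if it divides one of the two numbers.
The analogue of the second fact fails for $(\mathbb{Z}/2\mathbb{Z})^{2}$, where each subgroup of order two lies in the sum of the other two but in neither of them.
The argument therefore does not cover erasure-like channels over arbitrary finite groups.
We have also not treated general DMCs, or the non-stationary sources over infinite alphabets considered in \cite{sif2019}.

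\appendices

\section{Proof of Lemma~\ref{lem:type}}
\label{app:type}

Let $C \coloneqq X + H_{D}$.
By (i) of Definition~\ref{def:type}, $C$ is the support of the conditional law of $X$ given $Y$, so it is a function of $Y$.
By (ii), the channel from $X$ to $C$ is $V_{\eps}$.
Hence $V_{\eps} \preceq W$.
By (i), the conditional law of $X$ given $Y$ depends only on $C$, so $X$ and $Y$ are conditionally independent given $C$.
Thus $W$ is $V_{\eps}$ followed by the channel from $C$ to $Y$, and $W \preceq V_{\eps}$.
Both intermediate channels may be defined arbitrarily on symbols of probability zero.

Next, $\varphi_{d}(X)$ is uniform on $d$ values.
Given $Y$, it is uniform on a coset of $\varphi_{d}(H_{D}) \cong (H_{D} + H_{d})/H_{d}$, which has $d / \gcd(d, D)$ elements by \eqref{eq:subgroups}.
Therefore
\begin{align}
I(\varphi_{d}(X); Y) = \log d - \EE\left[ \log \frac{d}{\gcd(d, D)} \right] = \EE[ \log \gcd(d, D) ] ,
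\end{align}
which is \eqref{eq:capacity}.
\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:recursive}}
\label{app:recursive}

We use the notation of Section~\ref{sect:transform}.
The map \eqref{eq:kernel} is a bijection, so $X_{1}$ and $X_{2}$ are independent and uniform.
Hence the pairs $(X_{1}, Y_{1})$ and $(X_{2}, Y_{2})$ are independent.
Let $D_{i}$ and $C_{i}$ be the divisor and the coset that Definition~\ref{def:type} assigns to $Y_{i}$.
Given $(Y_{1}, Y_{2})$, the pair $(X_{1}, X_{2})$ is uniform on $C_{1} \times C_{2}$.
We check (i) using \eqref{eq:subgroups}.
\begin{itemize}
\item
\emph{The worse channel.}
Given $(Y_{1}, Y_{2})$, the homomorphic image $U_{1} = X_{1} - \gamma X_{2}$ is uniform on $C_{1} - \gamma C_{2}$.
This is a coset of $H_{D_{1}} + H_{D_{2}} = H_{\gcd(D_{1}, D_{2})}$.
\item
\emph{The better channel.}
Given $(Y_{1}, Y_{2}, U_{1})$, the input $U_{2}$ is uniform on $\gamma^{-1}(C_{1} - U_{1}) \cap C_{2}$.
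This intersection of cosets is nonempty, since it contains $U_{2}$.
It is therefore a coset of $H_{D_{1}} \cap H_{D_{2}} = H_{\lcm(D_{1}, D_{2})}$.
\end{itemize}
By (ii) for $W_{1}$ and $W_{2}$, the variables $D_{1}, D_{2}, X_{1}, X_{2}$ are mutually independent.
Thus $\gcd(D_{1}, D_{2})$ and $\lcm(D_{1}, D_{2})$ are independent of $(U_{1}, U_{2})$, and they have laws $\eps \boxast \eps^{\prime}$ and $\eps \varoast \eps^{\prime}$.
This proves (ii) for both synthetic channels.
Induction on the length of $\bvec{s}$ gives the erasure law of $V_{\eps}^{\bvec{s}}$, and Lemma~\ref{lem:type} gives the equivalences.
\hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:bec}}
\label{app:bec}

Put $Z_{n} \coloneqq f_{\bvec{S}_{n}}(z)$ and $\Delta_{n} \coloneqq Z_{n} (1 - Z_{n})$.
Then $Z_{n+1} = Z_{n} \pm \Delta_{n}$, where the sign $S_{n+1}$ is uniform and independent of $Z_{n}$.
Hence
\begin{align}
\EE[Z_{n}] = z , \qquad \EE[Z_{n+1}^{2}] - \EE[Z_{n}^{2}] = \EE[\Delta_{n}^{2}] .
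\end{align}
Summing the second identity gives $\EE[ \sum_{n} \Delta_{n}^{2} ] \le 1$, so $\Delta_{n} \to 0$ almost surely.
On this event, the distance from $Z_{n}$ to $\{ 0, 1 \}$ tends to zero, and so does the step size $|Z_{n+1} - Z_{n}| = \Delta_{n}$.
Therefore $Z_{n}$ converges to $0$ or to $1$.
The limit has mean $z$ by bounded convergence.
\hfill\IEEEQED

\section{Proof of Corollary~\ref{cor:multilevel}}
\label{app:multilevel}

By Theorem~\ref{th:polarization}, both $\varepsilon_{d}^{\bvec{S}_{n}}$ and the indicator of $\{ \varepsilon_{d}^{\bvec{S}_{n}} > 1 - \delta \}$ converge almost surely to the indicator of $\{ D_{\infty} = d \}$.
The indicator of $\{ \delta \le \varepsilon_{d}^{\bvec{S}_{n}} \le 1 - \delta \}$ converges almost surely to $0$.
Bounded convergence gives \eqref{eq:mu}--\eqref{eq:polarized}.

By Theorem~\ref{th:recursive}, we may apply \eqref{eq:capacity} to $V_{\eps}^{\bvec{S}_{n}}$, with the divisors $q$ and $d$.
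Theorem~\ref{th:polarization} then shows that, almost surely,
\begin{align}
I(V_{\eps}^{\bvec{S}_{n}}) \to \log D_{\infty} , \qquad
I(V_{\eps}^{\bvec{S}_{n}}[H_{d}]) \to \log \gcd(d, D_{\infty}) .
\end{align}
If $D_{\infty} = d$, then both inequalities in \eqref{eq:channels} hold for all large $n$.
Otherwise $D_{\infty}$ and $d$ are distinct integers in $[1, q]$, so $|\log D_{\infty} - \log d| \ge \log(q/(q-1)) > \delta$, and the first inequality fails for all large $n$.
Bounded convergence gives \eqref{eq:channels}.
\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:sorting}}
\label{app:sorting}

The powers of each prime occur in increasing order in the merged list.
Hence the members of $\cK$ dividing $d_{h}$ are exactly $k_{1}, \dots, k_{h}$.
It follows that the $d_{h}$ are distinct, $b_{d_{h}} = z_{h}$, and $a_{d_{h}} = z_{h+1}$, so \eqref{eq:mu} gives \eqref{eq:gaps}.
These masses sum to $z_{0} - z_{\Omega+1} = 1$, and every other divisor therefore has mass zero.

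For each prime $p_{i}$, one pass through $\eps$ gives the law of the exponent of $p_{i}$, whose tail sums are the numbers $T_{k}$ in the $i$-th list.
This takes $\mathrm{O}(m \tau)$ steps in total.
Merging takes $\mathrm{O}(m \Omega)$ steps, and $\Omega < \tau$.
\hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:algorithm}}
\label{app:algorithm}

Regard $t_{j}$ as the number of entries already removed from the $j$-th list.
Then $y_{j} \coloneqq \PP(A_{j})$ is the value $T_{k}$ at the head of that list, or $0$ if the list is exhausted.
By \eqref{eq:pairs},
\begin{align}
\lambda_{l, j} - \rho_{l, j} = y_{l} - y_{j} , \qquad
\beta_{l, j} + \min\{ \lambda_{l, j}, \rho_{l, j} \} = 1 - \max\{ y_{l}, y_{j} \} .
\end{align}
By the first identity, the inner loop ends with $y_{i} = \max\{ y_{l}, y_{m} \} = \max_{j} y_{j}$.
By the second, the round sets $\xi$ to $1 - y_{i}$.
If $y_{i} = 0$, the algorithm stops.
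Otherwise the increment of $t_{i}$ removes a largest head, which is one step of merging the lists.

By induction, round $h = 0, 1, \ldots$ therefore starts with $\langle \bvec{t} \rangle = d_{h}$ and $\xi = 1 - z_{h}$, finds $y_{i} = z_{h+1}$, and sets $\mu_{d_{h}} = z_{h} - z_{h+1}$.
The last round is the first with $z_{h+1} = 0$, and all later gaps are zero.
The output is thus correct by Theorem~\ref{th:sorting}.
There are at most $\Omega + 1$ rounds, each of which evaluates $\mathrm{O}(m)$ sums of at most $\tau$ terms.
\hfill\IEEEQED

\end{document}
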